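# Finite-Sample Analysis of Off-Policy TD-Learning via Coordinatewise Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Maguluri, Shakkottai and Shanmugam (2021a) proved a mean-square $\ell_\infty$ error bound for a general multi-step off-policy temporal difference (TD) learning algorithm. Their proof constructs a family of weighted $\ell_p$-norms, applies a Lyapunov theorem for Markovian stochastic approximation, and then tunes the norm. We give a short, self-contained proof that needs none of these steps. The key observation is that the accumulated noise can be measured in the ordinary Euclidean norm at no cost. The noise variance in each coordinate is bounded by a multiple of the probability of visiting it, and these probabilities telescope under the mean dynamics.

The resulting bound is stronger than the original one. It holds from the first iteration, has smaller constants, and drops a logarithmic factor from both the stepsize condition and the variance term. It applies to $Q^\pi(\lambda)$, Tree-Backup$(\lambda)$, Retrace$(\lambda)$, and $Q$-trace.

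## 1 Introduction

Policy evaluation in reinforcement learning asks for the long-term reward of a given target policy. The standard method is TD-learning (Sutton, 1988). When the data come from a different policy, the update is corrected with importance sampling ratios, whose products can have large variance. Several algorithms modify these ratios to reduce the variance, including $Q^\pi(\lambda)$ (Harutyunyan et al., 2016), Tree-Backup$(\lambda)$ (Precup et al., 2000), Retrace$(\lambda)$ (Munos et al., 2016), and $Q$-trace (Khodadadian et al., 2021).

Chen et al. (2021a) treat all of them as one stochastic approximation (SA) algorithm, whose expected operator contracts the $\ell_\infty$-norm by a factor $1-\omega$. With stepsize $\alpha$, general results on $\ell_\infty$-contractive SA give a variance term proportional to $\alpha/\omega^2$. The main theorem of Chen et al. (2021a) improves this to $\alpha/\omega$. The difference matters because $1/\omega$ is at least the number of state-action pairs. This paper shows that the improvement has an elementary proof.

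### 1.1 Main Contributions

We prove the main theorem of Chen et al. (2021a), under the same assumptions and with the same constants (Corollary 1), as a consequence of a sharper bound (Theorem 1).

The original proof has four stages:

1. It dominates the expected update matrix by an irreducible stochastic matrix and bounds the stationary distribution $\mu$ of that matrix from below.
2. It deduces a contraction in every $\mu$-weighted $\ell_p$-norm.
3. It uses the smoothness of the squared norm to invoke the Markovian SA theorem of Chen et al. (2021b), which contains the drift analysis.
4. It takes $p$ of order $\log(1/\mu_{\min})$ to return to the $\ell_\infty$-norm.

We replace all four by a direct second-moment estimate and one induction. The tools are the Markov property and the Cauchy–Schwarz and Minkowski inequalities. No SA theorem or martingale inequality is invoked, and no lemma of Chen et al. (2021a) is assumed. We do not use their weighted $\ell_p$-norm contraction theorem, but we include a short proof of it for completeness (Theorem 2).

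### 1.2 Asynchronous Updates and the Euclidean Norm

We illustrate the idea on the recursion $x_{k+1}=Mx_k+\alpha\xi_k$ in $\mathbb R^d$, with $x_0=0$ and centered, uncorrelated noise vectors $\xi_k$. In an asynchronous algorithm, coordinate $z$ is updated with probability $\kappa(z)$. This probability scales both the noise that the coordinate receives and the rate at which it contracts:

$$
\mathbb E[\xi_k(z)^2]\le\sigma^2\kappa(z),\qquad M\ge0,\qquad M\mathbf 1\le\mathbf 1-\alpha\beta\kappa .
$$

Here $\beta>0$ is the contraction gap of the synchronous operator, and $\omega=\beta\kappa_{\min}$. Since the rows of $M^m$ sum to at most one, Cauchy–Schwarz gives

$$
\mathbb E\|x_k\|_2^2\le\alpha^2\sigma^2\sum_{m<k}\mathbf 1^\top M^m\kappa
\le\frac{\alpha\sigma^2}{\beta}\sum_{m<k}\mathbf 1^\top(M^m-M^{m+1})\mathbf 1
\le\frac{\alpha\sigma^2d}{\beta}\le\frac{\alpha\sigma^2}{\omega}.
$$

The last step is $d\kappa_{\min}\le1$. Thus the factor $d$ incurred by the Euclidean norm is already contained in $1/\omega$. The full proof extends this computation to noise that is Markovian and grows with the iterate.

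### 1.3 Related Literature

*Lyapunov Methods.* Srikant and Ying (2019) analyze linear SA with Markovian noise through a quadratic Lyapunov function. Chen et al. (2020, 2021b) handle contractions in arbitrary norms through Moreau envelopes; see Chen and Maguluri (2026) for a survey. From this literature we borrow the device of conditioning on the past one mixing time earlier (Bertsekas and Tsitsiklis, 1996; Srikant and Ying, 2019).

*Direct Methods.* The closest arguments to ours are those of Lee and Kim (2022) and Chandak (2026). Lee and Kim unroll the linear recursion of on-policy TD$(0)$ with i.i.d. samples and bound the trace of its second moment. Their variance term has an extra factor equal to the square of the number of states. Chandak gives an elementary analysis of contractive SA with martingale noise. His variance term is inversely proportional to the square of the contraction gap, so it does not give the $\alpha/\omega$ rate.

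Controlling unbounded iterates by induction on their mean square appears in Mitra (2024) and Chandak (2026). The decomposition into a delayed martingale difference and a small remainder, and the splitting of the former into residue classes, follow Qu and Wierman (2020).

*Sharper Rates for Other TD Algorithms.* Peng (2026) obtains near-minimax rates for one-step importance-weighted TD-learning, using Poisson equations in reverse time. In his setting every sampled update matrix is substochastic, which need not hold here. Kaya and Hashemi (2026) give a sharp analysis of asynchronous distributional TD-learning. We make no claim of minimax optimality. The telescoping sum above is a standard Neumann series estimate, and our contribution is the observation that it suffices for the theorem of Chen et al. (2021a).

### 1.4 Preliminaries

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, transition matrices $\{P_a\}$, rewards $R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Write $z=(s,a)$ and $d=|\mathcal S||\mathcal A|$. The target policy $\pi$ has state-action value function $Q^\pi$. A behavior policy $\pi_b$ generates the trajectory $Z_k=(S_k,A_k)$ from an arbitrary initial distribution. This is a Markov chain with transition matrix $P(z,z')=P_a(s,s')\pi_b(a'|s')$.

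Inequalities between vectors or matrices are entrywise, as are absolute values and powers of vectors. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_z$ for a coordinate vector. For a random vector $X$, let $\|X\|_{\rm ms}=(\mathbb E\|X\|_\infty^2)^{1/2}$. By Minkowski's inequality, $\|\cdot\|_{\rm ms}$ satisfies the triangle inequality.

## 2 Finite-Sample Analysis of General Off-Policy TD-Learning

This section states and proves the finite-sample bound. The key estimate is proved in Section 4, and the routine verifications are in Appendix A.

### 2.1 The Generic Multi-Step Algorithm

Fix $n\ge1$, generalized importance sampling ratios $c,\rho:\mathcal S\times\mathcal A\to[0,\infty)$, a stepsize $\alpha>0$, and $Q_0\in\mathbb R^d$. The algorithm of Chen et al. (2021a) is

$$
Q_{k+1}=Q_k+\alpha\,\delta_k(Q_k)\,\mathbf e_{Z_k},\tag{1}
$$

where

$$
\delta_k(Q)=\sum_{i=k}^{k+n-1}\gamma^{i-k}\Big(\prod_{j=k+1}^{i}c(Z_j)\Big)\big[R(Z_i)+\gamma\rho(Z_{i+1})Q(Z_{i+1})-Q(Z_i)\big].
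$$

Let $D_c(s)=\sum_a\pi_b(a|s)c(s,a)$ and $D_\rho(s)=\sum_a\pi_b(a|s)\rho(s,a)$. The subscripts $\min$ and $\max$ denote smallest and largest values. Our assumptions are those of the original theorem.

**Assumption 1.** All probabilities $\pi_b(a|s)$ are positive, and the state chain $\{S_k\}$ is irreducible and aperiodic.

**Assumption 2.** The ratios satisfy $c\le\rho$ and $\gamma D_{\rho,\max}<1$.

Let $P_S$ and $\kappa_S$ be the transition matrix and stationary distribution of $\{S_k\}$. Put $\kappa(s,a)=\kappa_S(s)\pi_b(a|s)$ and $\mathcal K=\operatorname{diag}(\kappa)$, so that $0<\kappa_{\min}\le1/d$. Define

$$
t_\alpha=\min\Big\{k\ge0:\max_s\|P_S^k(s,\cdot)-\kappa_S\|_{\rm TV}\le\alpha\Big\},\qquad \tau=t_\alpha+n+1 .
$$

With $f(x)=\sum_{i=0}^{n-1}x^i$, the remaining parameters are

$$
L=f(\gamma c_{\max})(\gamma\rho_{\max}+1),\qquad
\beta=f(\gamma D_{c,\min})(1-\gamma D_{\rho,\max}),\qquad
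\omega=\beta\kappa_{\min}.
$$

Note that $L\ge1$ and $\beta>0$. Bounding $\delta_k$ term by term gives

$$
|\delta_k(Q)|\le L(1+\|Q\|_\infty),\qquad |\delta_k(Q)-\delta_k(Q')|\le L\|Q-Q'\|_\infty .\tag{2}
$$

### 2.2 Identifying the Mean Dynamics

Let $G_c=\gamma P\operatorname{diag}(c)$, $G_\rho=\gamma P\operatorname{diag}(\rho)$, and $T=\sum_{i=0}^{n-1}G_c^i$. These matrices are nonnegative, and

$$
G_c\mathbf 1\ge\gamma D_{c,\min}\mathbf 1,\qquad G_\rho\mathbf 1\le\gamma D_{\rho,\max}\mathbf 1 .\tag{3}
$$

Hence $Q=R+G_\rho Q$ has the unique solution $Q^{\pi,\rho}=\sum_{m\ge0}G_\rho^mR$, and $\|Q^{\pi,\rho}\|_\infty\le1/(1-\gamma D_{\rho,\max})$. When $\rho=\pi/\pi_b$, this is the Bellman equation and $Q^{\pi,\rho}=Q^\pi$.

By the Markov property, for every fixed $Q$,

$$
\mathbb E[\delta_k(Q)\mid Z_0,\dots,Z_k]=[\bar\delta(Q)](Z_k),\qquad
\bar\delta(Q):=T(R+G_\rho Q-Q).\tag{4}
$$

Each entry of $\bar\delta(Q)$ is the expectation of $\delta_0(Q)$ from some starting pair, so it also satisfies (2). In the language of Chen et al. (2021a), $Q\mapsto Q+\bar\delta(Q)$ is the generalized Bellman operator, and $Q\mapsto Q+\mathcal K\bar\delta(Q)$ is its asynchronous variant.

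Define $M_\alpha=I-\alpha\mathcal KT(I-G_\rho)$. Since $R=(I-G_\rho)Q^{\pi,\rho}$,

$$
Q+\alpha\mathcal K\bar\delta(Q)-Q^{\pi,\rho}=M_\alpha(Q-Q^{\pi,\rho}).\tag{5}
$$

**Proposition 1.** *Under Assumptions 1 and 2, we have $\beta\le1$. Moreover, for every $\alpha\in(0,1]$,*

$$
M_\alpha\ge0,\qquad M_\alpha\mathbf 1\le\mathbf 1-\alpha\beta\kappa\le(1-\alpha\omega)\mathbf 1 .
$$

This is the substochasticity property of Chen et al. (2021a), reproved in Appendix A.1. The one difference is that we retain the vector $\kappa$ in the middle bound.

### 2.3 Finite-Sample Convergence Guarantees

Set

$$
\eta=\frac{\alpha\tau L^2}{\omega},\qquad \nu=10\eta+\sqrt{2d\kappa_{\min}\eta},\qquad b=1+\|Q^{\pi,\rho}\|_\infty .
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\eta\le1/400$. Then the iterates (1) satisfy, for all $k\ge0$,*

$$
\mathbb E\|Q_k-Q^{\pi,\rho}\|_\infty^2\le2(1-\alpha\omega)^k\|Q_0-Q^{\pi,\rho}\|_\infty^2+16\nu^2b^2 .
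$$

*The last term is at most $64\eta b^2$.*

The first term is the bias, which decays geometrically. The second is the variance, which has the desired $1/\omega$ dependence. The original theorem, with the numerical constants from its appendix, follows by comparing terms.

**Corollary 1** (main theorem of Chen et al., 2021a)**.** *Suppose that Assumptions 1 and 2 hold and that*

$$
\alpha\tau\le\frac{\omega}{32832\,L^2\log(2d/\omega)} .
$$

*Then, for all $k\ge\tau$,*

$$
\mathbb E\|Q_k-Q^{\pi,\rho}\|_\infty^2\le\zeta_1\Big(1-\frac{\omega\alpha}{2}\Big)^{k-\tau}+\zeta_2\frac{L^2\log(2d/\omega)}{\omega}\,\alpha\tau,
$$

*where $\zeta_1=2(\|Q_0-Q^{\pi,\rho}\|_\infty+\|Q_0\|_\infty+1)^2$ and $\zeta_2=912e(3\|Q^{\pi,\rho}\|_\infty+1)^2$.*

*Proof.* Since $\omega\le1$, we have $\log(2d/\omega)>1/2$. Hence $\eta\le1/400$ and $\zeta_2\log(2d/\omega)\ge64b^2$. Also $(1-\alpha\omega)^k\le(1-\alpha\omega/2)^{k-\tau}$. Now apply Theorem 1. ∎

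Theorem 1 also gives a sample complexity.

**Corollary 2.** *Under Assumptions 1 and 2, for $\epsilon\in(0,1]$, a suitable constant stepsize achieves $\mathbb E\|Q_k-Q^{\pi,\rho}\|_\infty\le\epsilon$ with*

$$
\tilde{\mathcal O}\left(\frac{nL^2b^2}{\omega^2\epsilon^2}\,\max\Big\{d\kappa_{\min},\frac{\epsilon}{b}\Big\}\right)
$$

*samples. Here $\tilde{\mathcal O}$ hides logarithmic factors and the mixing constants of $\{S_k\}$.*

Bounding the maximum by $1$ and $b$ by $2/(1-\gamma D_{\rho,\max})$ recovers the sample complexity of Chen et al. (2021a). For small $\epsilon$, Corollary 2 replaces their factor $\kappa_{\min}^{-2}$ by $d\kappa_{\min}^{-1}$.

### 2.4 Proof of Theorem 1

Write $M=M_\alpha$, $x_k=Q_k-Q^{\pi,\rho}$, $W_k=1+\|Q_k\|_\infty$, and $q=\sqrt{1-\alpha\omega}$. All random variables below take finitely many values, so their moments are finite. Since $L,\tau\ge1$, $\omega\le\kappa_{\min}\le1/d$, and $\eta\le1/400$,

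$$
\alpha\le\alpha\tau L\le\eta\omega\le\min\{\eta,\kappa_{\min}\},\qquad
10\eta\le\nu\le2\sqrt\eta\le\tfrac1{10}.\tag{6}
$$

In particular, Proposition 1 applies and gives $\|M^m\|_\infty\le q^{2m}$.

We use two propositions, both under the hypotheses of Theorem 1. The first puts the algorithm in the form of Section 1.2, up to a small remainder and correlations at lags below $\tau$.

**Proposition 2.**

1. *For $j\ge0$ and $0\le m\le\tau$, we have $\|Q_{j+m}-Q_j\|_\infty\le2\alpha\tau LW_j$.*
2. *There are random vectors $\xi_j,r_j$, $j\ge\tau$, such that $x_{j+1}=Mx_j+\alpha(\xi_j+r_j)$ and*
   - (a) $\|r_j\|_\infty\le5\eta\omega W_{j-\tau}$,
   - (b) $\mathbb E[\xi_j^2]\le2L^2\,\mathbb E[W_{j-\tau}^2]\,\kappa$,
   - (c) $\mathbb E[\xi_j\xi_l^\top]=0$ *whenever* $|j-l|\ge\tau$.

The second bounds the accumulated effect of these perturbations.

**Proposition 3.** *Let $k\ge0$, and let $U\ge0$ satisfy $q^{k-1-j}\|W_{j-\tau}\|_{\rm ms}\le U$ for all $\tau\le j<k$. Then*

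$$
\Big\|\alpha\sum_{j=\tau}^{k-1}M^{k-1-j}(\xi_j+r_j)\Big\|_{\rm ms}\le\nu U .
$$

Let $u_k=\|x_k\|_{\rm ms}$. We prove by strong induction that

$$
u_k\le\tfrac43\,(q^ku_0+\nu b).\tag{7}
$$

Fix $k\ge0$ and assume (7) for all smaller indices. With $h=\min\{k,\tau\}$, Proposition 2 (2) gives

$$
x_k=M^{k-h}x_h+\alpha\sum_{j=\tau}^{k-1}M^{k-1-j}(\xi_j+r_j),
$$

where the sum is empty if $k\le\tau$.

For the first term, Proposition 2 (1) and (6) give $\|x_h\|_\infty\le u_0+2\eta(u_0+b)$. Since $\|M^{k-h}\|_\infty\le\min\{1,q^{k-1-\tau}\}$,

$$
\|M^{k-h}x_h\|_\infty\le(1+2\eta)q^{k-1-\tau}u_0+2\eta b .
$$

For the sum, note that $\|W_{j-\tau}\|_{\rm ms}\le b+u_{j-\tau}$. By the induction hypothesis, Proposition 3 applies with

$$
U=\tfrac43q^{k-1-\tau}u_0+\big(1+\tfrac43\nu\big)b .
$$

Adding the two bounds yields

$$
u_k\le\big(1+2\eta+\tfrac43\nu\big)q^{-\tau-1}\cdot q^ku_0+\big(2\eta+\nu+\tfrac43\nu^2\big)b .
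$$

By (6), $q^{\tau+1}\ge(1-\alpha\omega)^\tau\ge1-\alpha\omega\tau\ge1-\eta$. So the coefficient of $q^ku_0$ is at most $(1+\frac1{200}+\frac2{15})\frac{400}{399}<\frac43$. The coefficient of $b$ is at most $(\frac15+1+\frac2{15})\nu=\frac43\nu$. This proves (7).

Squaring (7) and using $(y+y')^2\le\frac98y^2+9y'^2$ gives $u_k^2\le2q^{2k}u_0^2+16\nu^2b^2$. Finally, $\nu^2\le4\eta$ by (6). ∎

## 3 Applications

### 3.1 Various Off-Policy TD-Learning Algorithms

The table lists standard choices of $c$ and $\rho$, together with a condition that ensures $c\le\rho$.

| Algorithm | $c$ | $\rho$ | Condition |
|---|---|---|---|
| $Q^\pi(\lambda)$ | $\lambda$ | $\pi/\pi_b$ | $\lambda\le(\pi/\pi_b)_{\min}$ |
| Tree-Backup$(\lambda)$ | $\lambda\pi$ | $\pi/\pi_b$ | $\lambda\le1/\pi_{b,\max}$ |
| Retrace$(\lambda)$ | $\lambda\min(1,\pi/\pi_b)$ | $\pi/\pi_b$ | $\lambda\le1$ |
| $Q$-trace | $\min(\bar c,\pi/\pi_b)$ | $\min(\bar\rho,\pi/\pi_b)$ | $\bar c\le\bar\rho$ |

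In every row $D_{\rho,\max}\le1$, so Assumption 2 holds. Theorem 1 therefore gives the bounds of Chen et al. (2021a) for these four algorithms without the factor $\log(2d/\omega)$. In the first three rows, $Q^{\pi,\rho}=Q^\pi$.

### 3.2 The Weighted $\ell_p$-Norm Contraction

Proposition 1 also gives the contraction theorem of Chen et al. (2021a), which is of independent interest. Let $\|x\|_{\mu,p}=(\mu^\top|x|^p)^{1/p}$.

**Theorem 2** (Chen et al., 2021a)**.** *Under Assumptions 1 and 2, the operator $Q\mapsto Q+\mathcal K\bar\delta(Q)$ contracts $\|\cdot\|_\infty$ with factor $1-\omega$. For each $\theta\in(0,1)$, there is a probability vector $\mu\ge\frac{\omega(1-\theta)}{(1-\theta\omega)d}\mathbf 1$ such that, for every $p\in[1,\infty)$, the operator contracts $\|\cdot\|_{\mu,p}$ with factor $(1-\omega)^{1-1/p}(1-\theta\omega)^{1/p}$.*

The proof in Appendix B is the original convexity argument, with the weights written explicitly as a Neumann series.

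## 4 Proof of Proposition 3

Write $m_j=k-1-j$. All sums over $j$ run over $\tau\le j<k$.

We bound the remainders in the $\ell_\infty$-norm. By Proposition 2 (2a) and $1-q\ge\alpha\omega/2$,

$$
\Big\|\alpha\sum_jM^{m_j}r_j\Big\|_{\rm ms}
\le5\alpha\eta\omega\sum_jq^{2m_j}\|W_{j-\tau}\|_{\rm ms}
\le\frac{5\alpha\eta\omega U}{1-q}\le10\eta U .\tag{8}
$$

We bound the noise in the Euclidean norm, using two consequences of Proposition 1. First, $M^m$ is nonnegative with row sums at most $q^{2m}$. Applying Cauchy–Schwarz in each row gives $(M^mv)^2\le q^{2m}M^mv^2$ for every vector $v$, and hence

$$
\|M^mv\|_2^2\le q^{2m}\,\mathbf 1^\top M^mv^2 .\tag{9}
$$

Second, $\alpha\beta\kappa\le\mathbf 1-M\mathbf 1$, so

$$
\alpha\beta\sum_{m\ge0}\mathbf 1^\top M^m\kappa\le\sum_{m\ge0}\mathbf 1^\top(M^m-M^{m+1})\mathbf 1=d .\tag{10}
$$

Split the indices $j$ into their $\tau$ residue classes modulo $\tau$. By Proposition 2 (2c), the vectors $M^{m_j}\xi_j$ within one class are orthogonal in expectation. Cauchy–Schwarz across the classes gives the first line below, and (9), Proposition 2 (2b), and (10) give the next three:

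$$
\begin{aligned}
\mathbb E\Big\|\alpha\sum_jM^{m_j}\xi_j\Big\|_2^2
&\le\alpha^2\tau\sum_j\mathbb E\|M^{m_j}\xi_j\|_2^2\\
&\le\alpha^2\tau\sum_jq^{2m_j}\,\mathbf 1^\top M^{m_j}\,\mathbb E[\xi_j^2]\\
&\le2\alpha^2\tau L^2U^2\sum_j\mathbf 1^\top M^{m_j}\kappa\\
&\le\frac{2\alpha\tau L^2d}{\beta}\,U^2=2d\kappa_{\min}\eta\,U^2 .
\end{aligned}
$$

Since $\|\cdot\|_\infty\le\|\cdot\|_2$, taking square roots and adding (8) proves the proposition. ∎

## 5 Conclusion

The finite-sample bound of Chen et al. (2021a) follows from a direct second-moment computation. In an asynchronous update, the same visitation probabilities govern the noise and the contraction. Keeping them coordinate by coordinate makes the variance sum telescope, so the Euclidean norm already gives the $1/\omega$ dependence. This removes the weighted norms and the Lyapunov analysis from the proof, and the factor $\log(2d/\omega)$ from the result.

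## Appendix A: Technical Details in Section 2

### A.1 Proof of Proposition 1

Let $B=I-T(I-G_\rho)$. Since $T(I-G_c)=I-G_c^n$ and $c\le\rho$,

$$
B=G_c^n+T(G_\rho-G_c)\ge0 .
$$

By (3),

$$
(I-B)\mathbf 1=T(I-G_\rho)\mathbf 1\ge(1-\gamma D_{\rho,\max})\,T\mathbf 1\ge\beta\mathbf 1 .
$$

Together these give $\beta\le1$. They also give $M_\alpha=(I-\alpha\mathcal K)+\alpha\mathcal KB\ge0$ and $M_\alpha\mathbf 1=\mathbf 1-\alpha\mathcal K(I-B)\mathbf 1\le\mathbf 1-\alpha\beta\kappa$. ∎

### A.2 Proof of Proposition 2

(1) Let $\Delta=\max_{0\le m\le\tau}\|Q_{j+m}-Q_j\|_\infty$. By (2), each of the $\tau$ steps has size at most $\alpha L(W_j+\Delta)$. Thus $\Delta\le\alpha\tau L(W_j+\Delta)$, and the claim follows from $\alpha\tau L\le1/2$.

(2) Let $\mathcal F_j=\sigma(Z_0,\dots,Z_{j+n})$, so that $Q_j$ and $\delta_j(\cdot)$ are $\mathcal F_j$-measurable. Fix $j\ge\tau$, and write $Q'=Q_{j-\tau}$ and $p_j(z)=\mathbb P(Z_j=z\mid\mathcal F_{j-\tau})$.

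The last sample in $\mathcal F_{j-\tau}$ is $Z_{j-t_\alpha-1}$. So the conditional law of $S_j$ is a mixture of rows of $P_S^{t_\alpha}$, and it lies within $\alpha$ of $\kappa_S$ in total variation. Multiplying by $\pi_b(a|s)$ and using $\alpha\le\kappa_{\min}$ gives

$$
\|p_j-\kappa\|_\infty\le\alpha,\qquad p_j\le2\kappa .\tag{11}
$$

Define

$$
\begin{aligned}
\xi_j&=\delta_j(Q')\,\mathbf e_{Z_j}-\operatorname{diag}(p_j)\,\bar\delta(Q'),\\
r_j&=\big[\delta_j(Q_j)-\delta_j(Q')\big]\mathbf e_{Z_j}+\operatorname{diag}(p_j-\kappa)\,\bar\delta(Q')+\mathcal K\big[\bar\delta(Q')-\bar\delta(Q_j)\big].
\end{aligned}
$$

Then $\xi_j+r_j=\delta_j(Q_j)\mathbf e_{Z_j}-\mathcal K\bar\delta(Q_j)$, so the recursion follows from (1) and (5). Since $Q'$ is $\mathcal F_{j-\tau}$-measurable and $\mathcal F_{j-\tau}\subseteq\sigma(Z_0,\dots,Z_j)$, Eq. (4) and the tower property give

$$
\mathbb E\big[\delta_j(Q')\,\mathbf e_{Z_j}\mid\mathcal F_{j-\tau}\big]=\operatorname{diag}(p_j)\,\bar\delta(Q').\tag{12}
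$$

(a) By (2), (11), and part (1),

$$
\|r_j\|_\infty\le2L\|Q_j-Q'\|_\infty+\alpha LW_{j-\tau}\le5\alpha\tau L^2W_{j-\tau}=5\eta\omega W_{j-\tau}.
$$

(b) Subtracting a conditional mean does not increase a second moment. Hence (12), (2), and (11) give

$$
\mathbb E[\xi_j(z)^2]\le\mathbb E\big[\delta_j(Q')^2\,\mathbb I\{Z_j=z\}\big]\le L^2\,\mathbb E\big[W_{j-\tau}^2\,p_j(z)\big]\le2L^2\,\mathbb E[W_{j-\tau}^2]\,\kappa(z).
$$

(c) If $l\ge j+\tau$, then $\xi_j$ is measurable with respect to $\mathcal F_j\subseteq\mathcal F_{l-\tau}$. By (12), $\mathbb E[\xi_l\mid\mathcal F_{l-\tau}]=0$. Hence $\mathbb E[\xi_j\xi_l^\top]=0$. ∎

### A.3 Proof of Corollary 2

Let $\eta_0=\frac1{400}\min\{\epsilon/b,\ \epsilon^2/(b^2d\kappa_{\min})\}$, which is at most $1/400$. If $\eta\le\eta_0$, then $\nu\le\epsilon/(10b)$, so the variance term in Theorem 1 is less than $\epsilon^2/2$. The bias term is at most $\epsilon^2/2$ once $k\ge(\alpha\omega)^{-1}\log(1+4u_0^2/\epsilon^2)$. Jensen's inequality then gives $\mathbb E\|x_k\|_\infty\le\epsilon$.

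A finite, irreducible, aperiodic chain converges geometrically in total variation (Levin and Peres, 2017, Theorem 4.9), so $\tau=\mathcal O(n+\log(1/\alpha))$. We can therefore achieve $\eta\le\eta_0$ with $1/\alpha=\tilde{\mathcal O}(nL^2/(\omega\eta_0))$. Substituting this into the condition on $k$ gives the stated count. ∎

## Appendix B: Technical Details in Section 3

### B.1 Proof of Theorem 2

The operator is affine with linear part $A=M_1$. By Proposition 1, $A\ge0$ and $A\mathbf 1\le(1-\omega)\mathbf 1$, which is the $\ell_\infty$ claim. Define

$$
v^\top=\sum_{m\ge0}(1-\theta\omega)^{-m}\,\mathbf 1^\top A^m,\qquad \mu=\frac{v}{v^\top\mathbf 1}.
$$

Then $v\ge\mathbf 1$, and summing a geometric series gives $v^\top\mathbf 1\le\frac{(1-\theta\omega)d}{(1-\theta)\omega}$. This proves the lower bound on $\mu$. Shifting the series by one term gives $\mu^\top A\le(1-\theta\omega)\mu^\top$.

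Hölder's inequality in each row gives $|Ax|^p\le(1-\omega)^{p-1}A|x|^p$. Therefore

$$
\|Ax\|_{\mu,p}^p\le(1-\omega)^{p-1}\mu^\top A|x|^p\le(1-\omega)^{p-1}(1-\theta\omega)\|x\|_{\mu,p}^p . \qquad ∎
$$
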